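\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Os}{O^{*}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Align}{\Gamma_{\mathrm{Align}}}
\newcommand{\Bal}{\Gamma_{\mathrm{Balance}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
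\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof that Contrastive Loss Aligns and Balances Multimodal Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{renli} showed that, for normalized linear encoders trained on anisotropic data, positive pairs suffice to align two modalities, while negative pairs also balance the learned features. We give a short, self-contained proof of their theorem. The loss is a convex function of one similarity matrix and is invariant under sign changes and transposition. These facts determine the signs of the first-order finite-width error terms, so those terms never have to be computed. A single logarithmic potential then gives convergence. The proof covers stochastic gradient descent itself and needs no separate aligning stage. It also allows constant temperature, and a polynomial condition number in place of a logarithmic one.
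\end{abstract}

\section{Introduction}

A photograph and its caption describe the same scene in unrelated coordinates. Multimodal methods such as CLIP \citep{radford} learn a common representation by attracting matched (positive) pairs and repelling mismatched (negative) pairs. Since attraction already makes the two views agree, it is natural to ask what repulsion adds.

\citet{renli} answered this question in a linear model whose features have unequal strengths. With or without negative pairs, gradient descent learns to tell matched pairs from mismatched ones. Without them, the representation can be dominated by the strongest features. With them, all shared features end up with nearly equal weight. Most of their proof is spent showing that a network of polynomial width stays near its infinite-width limit. They do this separately for two stages of training, by expanding the softmax weights and computing the resulting error terms entry by entry.

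In this paper, we show that convexity and symmetry make this computation unnecessary. Our contributions are as follows.
\begin{enumerate}
\item We prove both parts of their theorem with one stability argument, valid for both losses and all inverse temperatures in $(0,1]$, and one potential function. Sampling and step-size errors are included.
\item We weaken the assumptions. The condition number may be $\poly(d)$, the number of shared features may be any $r\ge 2$, and the initial stage with a small inverse temperature may be omitted.
\item For the non-contrastive loss, we determine the final balance score for every spectrum.
\end{enumerate}

\section{Related Works}

\paragraph{Contrastive learning theory}
\citet{wangisola} describe contrastive representations in terms of alignment and uniformity. For linear encoders, \citet{tian} relates contrastive learning to principal component analysis, and \citet{nakada} relate its multimodal version to the singular value decomposition of a contrastive cross-covariance matrix. Convexity of the loss in the similarities is a standard property of log-sum-exp; see \citet{shi} for a recent use.

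\paragraph{Dynamics of wide and linear networks}
Several of our tools are familiar. The mode-by-mode study of linear networks goes back to \citet{saxe}, and the role of the weight norm under a scale-invariant loss is studied by \citet{arora}. Our potential is a weighted form of the relative-entropy potential for exponentiated gradient \citep{kivinen}. It applies because gradient flow on a squared parameterization is a mirror flow \citep{amid,chizat}. \citet{zhang} prove global convergence for two-layer linear networks without output normalization. Their argument uses conservation laws that normalization destroys.

\paragraph{Comparison with \citet{renli}}
Theirs is the only earlier proof of the theorem that we know. We take from it the model, the closed form of the loss at diagonal configurations, and the plan of keeping different columns nearly orthogonal. We also take the principle that errors which grow only at second order stay small for a polynomially long time (see also \citealp{renzhouge}). We do not invoke any of their lemmas. Lemma~\ref{lem:grad} replaces their estimates of the softmax weights and $Q$-matrices in both stages. Lemma~\ref{lem:errors} replaces their two error analyses. It also removes the Gronwall factor, exponential in the condition number, that led to their logarithmic assumption. Lemma~\ref{lem:conv} replaces their separate rates for alignment, noise decay and balancing.

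\section{Problem Setup}

We use the model of \citet{renli}. Let $2\le r\le d$. A positive pair is
\[
x_A^+=Az^++A_\xi\xi_A^+,\qquad x_B^+=Bz^++B_\xi\xi_B^+,
\]
where $z^+\in\R^r$ and $\xi_A^+,\xi_B^+\in\R^{d-r}$ have independent coordinates, uniform on $\{\pm1/\sqrt d\}$. The negative samples $x_A^-,x_B^-$ are generated in the same way from fresh latent vectors. The $d\times d$ encoding matrices satisfy\footnote{This includes $A^\top A_\xi=B^\top B_\xi=0$. Ren and Li leave this orthogonality implicit. They use it to pass from the gradient (their Lemma A.2) to the equations of motion (their Lemma A.3).}
\[
[A,A_\xi]^\top[A,A_\xi]=[B,B_\xi]^\top[B,B_\xi]=D:=\diag(\sigma_1^2,\dots,\sigma_d^2),
\]
where all $\sigma_p>0$ and $\sigma_p=\sigma_\xi$ for $p>r$. Let $\kappa$ be any upper bound on $\sigma_{\max}^2/\sigma_{\min}^2$. Throughout, $\norm{\cdot}$ is the Euclidean or Frobenius norm.

The parameters $W=(W_A,W_B)$ are two $d\times m$ matrices, initialized with independent $\mathcal N(0,1/m)$ entries. The encoders are $f_A(x)=W_A^\top x/(\E\norm{W_A^\top x_A^+}^2)^{1/2}$ and its counterpart $f_B$. Write $f_A^\pm=f_A(x_A^\pm)$ and $f_B^\pm=f_B(x_B^\pm)$. For a constant $K>0$ and an inverse temperature $\tau\in(0,1]$, the contrastive loss is
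\[
\Loss=\E\log\Bigl(1+K\,\E_{x_B^-}e^{\tau^2\ip{f_A^+}{f_B^--f_B^+}}\Bigr)
+\E\log\Bigl(1+K\,\E_{x_A^-}e^{\tau^2\ip{f_A^--f_A^+}{f_B^+}}\Bigr).
\]
The non-contrastive loss is $\hat\Loss=-\E\ip{f_A^+}{f_B^+}$.

\begin{algo}[Training algorithm]\label{algo}
At step $k$, draw $N$ fresh tuples $(x_A^+,x_B^+,x_A^-,x_B^-)$. Form the empirical loss by replacing every expectation, including the inner ones and those in the normalization, by a batch average. Take a gradient step of size $\eta/\tau_k^2$ on this loss. For the non-contrastive loss, $\tau_k=1$.
\end{algo}

\paragraph{Notation}
A common rescaling of the inputs does not affect the algorithm, so we assume $1\le\sigma_p^2\le\kappa$. Put
\[
U=W_A^\top[A,A_\xi],\qquad V=W_B^\top[B,B_\xi],\qquad n=\norm U\norm V,\qquad M=U^\top V/n,
\]
and let $u_p,v_p$ be the columns of $U,V$. In terms of the sign vectors $a=\sqrt d\,(z,\xi_A)$ and $b=\sqrt d\,(z,\xi_B)$, we have $f_A=Ua/\norm U$, $f_B=Vb/\norm V$ and $\ip{f_A}{f_B}=a^\top Mb$. Let $\mu=(M_{11},\dots,M_{rr})$ and $M_0=\diag(\mu,0)\in\R^{d\times d}$. By Cauchy--Schwarz, $\norm M\le1$ and $\sum_p|\mu_p|\le1$.

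We write $\Os(x)$ for a quantity of norm at most $(d\kappa)^{C_0}x$, where $C_0$ depends only on $K$. In particular, the hidden factor does not depend on the width, the temperature or the training time.

\section{Main Results}

The quality of a representation is measured by the two scores of \citet{renli}.

\begin{definition}[Alignment]
$\Align=\frac12\Pr\bigl(\norm{f_A^+-f_B^+}<\norm{f_A^+-f_B^-}\bigr)+\frac12\Pr\bigl(\norm{f_A^+-f_B^+}<\norm{f_A^--f_B^+}\bigr)$.
\end{definition}

\begin{definition}[Balance]
$\Bal=\norm{\Sigma_f}^2/\norm{\Sigma_f}_{\mathrm{op}}^2$, where $\Sigma_f=\E f_Af_A^\top$.
\end{definition}

\begin{theorem}\label{thm:main}
There is a constant $C=C(K)$ with the following property. Let $\varepsilon\in(0,1)$ and
\[
T\ge(d\kappa/\varepsilon)^C,\qquad m\ge T^7,\qquad \eta\le T^{-4},\qquad N\ge\eta^{-20},
\]
with $T/\eta$ an even integer. After $T/\eta$ steps of Algorithm~\ref{algo}, the following holds with probability at least $1-\varepsilon$.
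\begin{enumerate}[(a)]
\item \textbf{Non-contrastive loss.} Let $\theta_*$ solve $\sum_{p\le r}e^{\theta_*\sigma_p^2}=2d$, and let $\nu_p=\sigma_p^2e^{\theta_*\sigma_p^2}$ for $p\le r$. Then
\[
\norm{\nabla_W\hat\Loss}\le\varepsilon,\qquad \Align\ge1-2^{-r},\qquad \bigl|\Bal-\norm\nu^2/\norm\nu_\infty^2\bigr|\le\varepsilon .
\]
\item \textbf{Contrastive loss.} Fix any schedule $\tau_k\in(0,1]$ that equals $1$ during the second half of the run. Then
\[
\Align\ge1-2^{-r},\qquad |\Bal-r|\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Theorem 4.3 of \citealp{renli}]
Let $c>0$ be a constant, let $d$ be large, and call a spectrum valid if
\[
\frac{\sigma_{\max}^2}{\sigma_{\min}^2}\max\Bigl\{1,\frac{(d-r)\sigma_\xi^2}{r\sigma_{\min}^2}\Bigr\}\le c\log d .
\]
With polynomial width, batch size, inverse learning rate and number of steps, the following holds with probability at least $1-1/d$.
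\begin{enumerate}[(a)]
\item For some valid spectrum, non-contrastive training reaches an approximate stationary point with $\Align=1-o(1)$ and $\Bal/r=o(1)$.
\item For every valid spectrum, contrastive training with $\tau^2=1/\poly(d)$ followed by $\tau=1$ reaches a point with $\Align=1-o(1)$ and $\Bal/r=1\pm o(1)$. The schedule does not depend on the spectrum.
\end{enumerate}
\end{corollary}

\begin{proof}
Validity gives $r\ge d/(1+c\log d)$. Apply Theorem~\ref{thm:main} with $\kappa=c\log d$ and $\varepsilon=1/d$, switching the temperature halfway through. This proves (b).

For (a), let $\sigma_1^2=s:=c\log d/\max\{1,(d-r)/r\}$ and let all other $\sigma_p$ be $1$. With $y=e^{(s-1)\theta_*}$, we have $e^{\theta_*}(y+r-1)=2d$. Either $y\ge r/3$ or $e^{\theta_*}\ge 3d/(2r)$. Hence
\[
y\ge\min\Bigl\{\frac r3,\Bigl(\frac{3d}{2r}\Bigr)^{s-1}\Bigr\},\qquad \frac{\Bal}{r}\le\frac2r+\frac1{(sy)^2}.
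\]
For $r\ge d/2$ this is $d^{-\Omega(1)}$; Ren and Li's example has $r=d$. More generally, the bound is $o(1)$ for every $r$ with $s\ge2$, since then $sy\ge\min\{r/3,c\log d\}$.
\end{proof}

Both scores can be read off from $\mu$ once $M$ is nearly diagonal with trace nearly one.

\begin{lemma}[Reading off the scores]\label{lem:scores}
Suppose that $\norm{M-M_0}\le\omega$ and $1-\sum_p\mu_p\le\omega$, where $\omega\le1/2$. Then $U^\top U/\norm U^2$ and $V^\top V/\norm V^2$ both equal $M_0+\Os(\sqrt\omega)$. Moreover, for all sign vectors $a,b$,
\[
\norm{f_A-f_B}^2=\sum_{p\le r}\mu_p(a_p-b_p)^2+\Os(\sqrt\omega),
\qquad \Bal=\frac{\norm\mu^2}{\norm\mu_\infty^2}+\Os(\sqrt\omega).
\]
\end{lemma}

\begin{proof}
The squared distance between $U/\norm U$ and $V/\norm V$ is $2-2\tr M=\Os(\omega)$. This gives the first claim, and expanding $\norm{f_A-f_B}^2$ gives the second. For the third, $\Sigma_f=UU^\top/\norm U^2$ has the same nonzero eigenvalues as $U^\top U/\norm U^2$. The largest of these is at least $1/d$, and $\norm\mu_\infty\ge1/(2r)$.
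\end{proof}

\section{Training Dynamics and Proof Outline}

This section states three lemmas and deduces Theorem~\ref{thm:main} from them. Their full proofs are in the appendix. Set $\delta=T^{-2}$. The constant $C$ is chosen last, so a fixed negative power of $T$ outweighs any of the factors hidden in $\Os$.

\subsection{The training dynamics}

Let $(a,b)$ be the sign vectors of a positive pair, and $a',b'$ those of the negative samples. With $\beta=\tau^2$, the rescaled loss $\Loss/\beta$ equals
\begin{equation}\label{eq:ell}
\ell(M)=\frac1\beta\E\log\bigl(1+K\E_{b'}e^{\beta a^\top M(b'-b)}\bigr)+\frac1\beta\E\log\bigl(1+K\E_{a'}e^{\beta(a'-a)^\top Mb}\bigr).
\end{equation}
In the non-contrastive case, we put $\ell(M)=\hat\Loss=-\sum_{p\le r}M_{pp}$ and $\beta=0$. In both cases $\ell$ is convex (Lemma~\ref{lem:convex}). Define
\[
G=-\nabla\ell(M),\qquad\lambda=\ip GM .
\]
Place the $k$th iterate at time $k\eta$ and interpolate linearly. At each time, $\ell$ uses the temperature of the current step. The resulting path is a slightly perturbed gradient flow.

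\begin{lemma}[Initialization and discretization]\label{lem:sgd}
With probability $1-\Os(1/T)$, the initial Gram matrix of $[U,V]$ is $\diag(D,D)+\Os(T^{-3})$ and, for as long as $\norm U,\norm V\ge1$ and $t\le T$, the steps are well defined and
\[
\dot W=-\nabla_W\ell(M)+\Os(\delta^2).
\]
\end{lemma}

From now on we work on this event, and all differential relations hold for almost every $t$. The chain rule gives
\begin{equation}\label{eq:chain}
-\nabla_U\ell(M)=\frac{VG^\top}n-\frac{\lambda U}{\norm U^2},\qquad \nabla_{W_A}\ell(M)=[A,A_\xi]\,(\nabla_U\ell(M))^\top,
\end{equation}
and similarly for $V$. Therefore
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot u_p&=\sigma_p^2\Bigl(\frac1n\sum_kG_{pk}v_k-\frac{\lambda u_p}{\norm U^2}\Bigr)+\Os(\delta^2),\\
\dot v_p&=\sigma_p^2\Bigl(\frac1n\sum_kG_{kp}u_k-\frac{\lambda v_p}{\norm V^2}\Bigr)+\Os(\delta^2).
\end{aligned}
\end{equation}

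\subsection{Staying near the diagonal}

For $s=\pm1$, let $w_p^s=u_p+sv_p$, and let $e_p=\ip{w_p^+}{w_p^-}=\norm{u_p}^2-\norm{v_p}^2$. We measure the size of feature $p$ by $\rho_p=\norm{w_p^+}$ for $p\le r$, and put $\rho_p=1$ for $p>r$. The \emph{errors} are
\begin{align*}
\Err_{pq}&=\max_{s,s'}\frac{|\ip{w_p^s}{w_q^{s'}}|}{\rho_p\rho_q}\quad(p\ne q),
&\Err_{A/B}&=\sum_p\frac{|e_p|}{\sigma_p^2},\\
\Err_{pp}&=\begin{cases}\max\{-\ip{u_p}{v_p},0\},&p\le r,\\ |\ip{u_p}{v_p}|,&p>r,\end{cases}
&\Err_W&=\Bigl|\sum_p\frac{\norm{u_p}^2}{\sigma_p^2}-d\Bigr|.
\end{align*}
Call a state \emph{regular} if every error is at most $\delta$ and every $\rho_p$ is at least $1/2$. At a regular state,
\begin{equation}\label{eq:regular}
\begin{gathered}
d/2<\norm U^2,\ \norm V^2,\ n\le2d\kappa,\qquad \norm U^2,\ \norm V^2=n+\Os(\delta),\\
M=M_0+\Os(\delta),\qquad \mu_p\ge-\delta .
\end{gathered}
\end{equation}

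\begin{lemma}[Stability]\label{lem:stable}
For either loss and any schedule, the state is regular throughout $[0,T]$, and
\begin{equation}\label{eq:rho}
\ddt\log\rho_p=\frac{\sigma_p^2}n(G_{pp}-\lambda)+\Os(\delta)\qquad(p\le r).
\end{equation}
\end{lemma}

The reason is that every error grows at rate at most $\Os(\delta^2)$. By convexity and symmetry, the off-diagonal part of $G$ can only decrease the largest inner product between two features. The diagonal part increases it no faster than it increases $\rho_p\rho_q$.

\subsection{Convergence}

\begin{lemma}[Convergence]\label{lem:conv}
In both cases of Theorem~\ref{thm:main}, $1-\sum_p\mu_p=\Os(1/T)$ at time $T$. In case (b), we also have $\sum_p(\mu_p-1/r)^2=\Os(1/T)$.
\end{lemma}

The proof uses the potential $\frac1r\sum_{p\le r}\sigma_p^{-2}\log\rho_p$. It is bounded, and by \eqref{eq:rho} and convexity it increases at a rate at least proportional to the excess loss.

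\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:stable} and~\ref{lem:conv}, Lemma~\ref{lem:scores} applies at time $T$ with $\omega=\Os(1/T)$. Write $x\simeq y$ for $x=y+\Os(T^{-1/2})$. With \eqref{eq:regular}, we obtain
\begin{equation}\label{eq:final}
\norm{u_p}^2\simeq n\mu_p\simeq\rho_p^2/4\quad(p\le r),\qquad\norm{u_p}^2\simeq0\quad(p>r).
\end{equation}
Since $\rho_p\ge1/2$, every $\mu_p$ is at least $1/(64d\kappa)$. By Lemma~\ref{lem:scores}, every positive pair is then strictly closer than every pair with different signals. As $\Pr(z^-=z^+)=2^{-r}$, we get $\Align\ge1-2^{-r}$.

In case (b), $\mu_p\simeq1/r$, so $\Bal\simeq r$.

In case (a), $G=\diag(I_r,0)$ and $\lambda=\sum_p\mu_p$. By \eqref{eq:chain}, $\norm{\nabla_U\hat\Loss}^2\le(1-\lambda^2)/\norm U^2$, and likewise for $V$. Thus $\nabla_W\hat\Loss\simeq0$. Next, let $\theta=\int_0^T2(1-\lambda)/n\,\mathrm dt$. Integrating \eqref{eq:rho} from $\rho_p(0)^2=2\sigma_p^2+\Os(T^{-3})$, and using $\rho_p=\Os(1)$, gives $\rho_p(T)^2\simeq2\sigma_p^2e^{\theta\sigma_p^2}$. Now \eqref{eq:final} and $\Err_W\le\delta$ give $\sum_{p\le r}e^{\theta\sigma_p^2}\simeq2d$. The differences $e^{\theta\sigma_p^2}-e^{\theta_*\sigma_p^2}$ have a common sign and their sum is $\simeq0$, so each is $\simeq0$. Hence $2n\mu_p\simeq\nu_p$, and Lemma~\ref{lem:scores} gives the balance score.
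\end{proof}

\begin{remark}
In (a), one may instead stop at the first iterate with $\norm{\nabla_W\hat\Loss}\le T^{-1/3}$, which occurs by time $T$. There the main terms of \eqref{eq:flow} are $\Os(T^{-1/3})$, so \eqref{eq:rho} gives $1-\lambda=\Os(T^{-1/3})$. The same proof applies with $\omega=\Os(T^{-1/3})$.
\end{remark}

\section{Conclusion and Discussion}

The two losses differ in curvature. On the simplex of aligned diagonal representations, the non-contrastive loss is constant, so the trajectory selects the solution and favors the strong features. Negative pairs make the loss strictly convex there, with the uniform vector as its minimizer. Our argument uses the sign symmetry of the latent variables and the equality of the spectra of the two modalities, both of which belong to the original model. We have not optimized the polynomials, and we do not know whether width $O(d)$ suffices.

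\appendix

\section{Gradient Calculation}

The next two lemmas contain what we need to know about $G$. Their proofs follow the statements.

\begin{lemma}[Convexity]\label{lem:convex}
On all of $\R^{d\times d}$, the function $\ell$ is convex, its derivatives of orders $1$, $2$ and $3$ are $\Os(1)$, and $G_{pp}\ge0$ for $p\le r$. The same holds when the expectations in $\ell$ are replaced by batch averages.
\end{lemma}

\begin{lemma}[The gradient near the diagonal]\label{lem:grad}
At a regular state, there are numbers $\alpha\in(0,2)$ and $0\le h_{pq}^\pm\le\Os(1)$ such that:
\begin{enumerate}[(a)]
\item Unless $p=q\le r$, we have $G_{pq}\pm G_{qp}=-h_{pq}^\pm(M_{pq}\pm M_{qp})+\Os(\delta^2)$. In particular, these entries of $G$ are $\Os(\delta)$.
\item For $p\le r$, we have $G_{pp}=\alpha(1-\tanh(\beta\mu_p))+\Os(\delta)$.
\item $-\Os(\delta)\le\lambda\le\alpha(1-\tanh(\beta/r))+\Os(\delta)$.
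\end{enumerate}
\end{lemma}

\subsection*{Omitted proofs of this section}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
The non-contrastive loss is linear and the claims are immediate. For fixed $(a,b)$, each of the two terms in \eqref{eq:ell} has the form
\[
\beta^{-1}\log\int e^{\beta\ip MZ}\,\mathrm d\pi(Z).
\]
Here $\pi$ is a unit mass at $0$ plus $K$ times the law of $a(b'-b)^\top$ or of $(a'-a)b^\top$. The first three derivatives are $1$, $\beta$ and $\beta^2$ times the mean, covariance and third central moment of $Z$ under the exponentially tilted probability measure. On the support of $\pi$ we have $\norm Z\le2d$. We also have $Z_{pp}\le0$ for $p\le r$, because $a_p=b_p$. All claims follow by averaging.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
(a) Let $J,J'$ be diagonal sign matrices whose first $r$ entries agree. The pairs $(Ja,J'b)$ and $(b,a)$ have the same law as $(a,b)$. Hence the orthogonal maps $X\mapsto JXJ'$ and $X\mapsto X^\top$ preserve $\ell$. They fix $M_0$, so they fix $\nabla\ell(M_0)$ and commute with the Hessian $H=\nabla^2\ell(M_0)$.

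The first map multiplies the matrix unit $E_{pq}$ by $J_{pp}J'_{qq}$. Unless $p=q\le r$, this is a product of two distinct free signs, and as a function of $(J,J')$ it determines the set $\{p,q\}$. It follows that $\nabla\ell(M_0)_{pq}=0$ and that $H$ preserves the span of $E_{pq}$ and $E_{qp}$. Since $H$ also commutes with transposition,
\[
H(E_{pq}\pm E_{qp})=h_{pq}^\pm(E_{pq}\pm E_{qp}),
\]
where $0\le h_{pq}^\pm\le\Os(1)$ by Lemma~\ref{lem:convex}. Now take the inner product of $E_{pq}\pm E_{qp}$ with the Taylor expansion $-G=\nabla\ell(M_0)+H(M-M_0)+\Os(\delta^2)$.

(b) In the non-contrastive case, take $\alpha=1$. Otherwise, $a^\top M_0b=\sum_p\mu_p$ and $\E_{b'}e^{\beta a^\top M_0b'}=\prod_p\cosh(\beta\mu_p)$, so
\begin{equation}\label{eq:diag}
\ell(M_0)=\frac2\beta\log\bigl(1+Ke^{R(\mu)}\bigr),\qquad R(\mu)=\sum_{p\le r}\bigl(\log\cosh(\beta\mu_p)-\beta\mu_p\bigr).
\end{equation}
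Differentiate in $\mu_p$, put $\alpha=2Ke^R/(1+Ke^R)$, and use $G=-\nabla\ell(M_0)+\Os(\delta)$.

(c) Let $\psi(x)=x(1-\tanh(\beta x))$. By (b), $\lambda=\alpha\sum_p\psi(\mu_p)+\Os(\delta)$. The lower bound follows from $\mu_p\ge-\delta$. For the upper bound, write $y=\tanh(\beta x)$, so that
\[
\psi'(x)=(1-y)\bigl(1-\beta x(1+y)\bigr),\qquad \psi''(x)=-2\beta(1-y^2)(1-\beta xy).
\]
Thus $\psi$ is concave on $[-1,1]$, and $\psi'(1/r)\ge0$ because $r\ge2$. Since $\sum_p\mu_p\le1$, the tangent line at $1/r$ gives $\sum_p\psi(\mu_p)\le r\psi(1/r)=1-\tanh(\beta/r)$.
\end{proof}

\section{Staying Near the Diagonal}

Lemma~\ref{lem:stable} will follow from the next lemma by continuity.

\begin{lemma}[Growth of the errors]\label{lem:errors}
While the state is regular, \eqref{eq:rho} holds and each error $\Err$ satisfies $\dot\Err\le\Os(\delta^2)$.
\end{lemma}

\subsection{Controlling the errors}

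\begin{proof}[Proof of Lemma~\ref{lem:errors}]
Each error is a maximum of finitely many piecewise smooth functions of time. Almost everywhere, its derivative is that of any function attaining the maximum.

Let $g_p^s=\sigma_p^2(sG_{pp}-\lambda)/n$. By \eqref{eq:flow} and \eqref{eq:regular},
\begin{equation}\label{eq:w}
\dot w_p^s=g_p^sw_p^s+\frac{\sigma_p^2}n\sum_{k\ne p}(G_{pk}v_k+sG_{kp}u_k)+\Os(\delta)u_p+\Os(\delta)v_p+\Os(\delta^2),
\end{equation}
where the two $\Os(\delta)$ factors are scalars. The sum is $\Os(\delta)$ by Lemma~\ref{lem:grad}(a). Taking $s=+1$ and the inner product with $w_p^+/\rho_p^2$ proves \eqref{eq:rho}. Moreover,
\begin{equation}\label{eq:rate}
g_p^s\le\dot\rho_p/\rho_p+\Os(\delta)\qquad\text{for all $p$ and $s$.}
\end{equation}
For $p\le r$, this follows from \eqref{eq:rho} and $G_{pp}\ge0$. For $p>r$, it follows from $G_{pp}=\Os(\delta)$ and $\lambda\ge-\Os(\delta)$.

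\medskip\noindent\emph{The errors $\Err_{pq}$, $p\ne q$.}
Let $\gamma_{s,s'}=\ip{w_p^s}{w_q^{s'}}$. Take the inner product of \eqref{eq:w} with $w_q^{s'}$. Apart from the first term and the summand $k=q$, every term contributes $\Os(\delta^2)$. We have the identities
\begin{gather*}
\ip{u_q}{w_q^{s'}}=\tfrac12\bigl(\norm{w_q^{s'}}^2+e_q\bigr),\qquad
\ip{v_q}{w_q^{s'}}=\tfrac{s'}2\bigl(\norm{w_q^{s'}}^2-e_q\bigr),\\
\gamma_{s,s'}-\gamma_{-s,-s'}=2n(s'M_{pq}+sM_{qp}).
\end{gather*}
With Lemma~\ref{lem:grad}(a), they give
\begin{align*}
\ip{G_{pq}v_q+sG_{qp}u_q}{w_q^{s'}}
&=\tfrac12\norm{w_q^{s'}}^2(s'G_{pq}+sG_{qp})+\Os(\delta^2)\\
&=-\frac{h_{pq}^{ss'}\norm{w_q^{s'}}^2}{4n}(\gamma_{s,s'}-\gamma_{-s,-s'})+\Os(\delta^2).
\end{align*}
Adding the same computation with $(p,s)$ and $(q,s')$ exchanged, we get
\[
\dot\gamma_{s,s'}=(g_p^s+g_q^{s'})\gamma_{s,s'}-c_{s,s'}(\gamma_{s,s'}-\gamma_{-s,-s'})+\Os(\delta^2),\qquad c_{s,s'}\ge0 .
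\]
If $(s,s')$ maximizes $|\gamma_{s,s'}|$, the second term cannot increase this absolute value. Hence, by \eqref{eq:rate},
\[
\dot\Err_{pq}\le\Bigl(g_p^s-\frac{\dot\rho_p}{\rho_p}+g_q^{s'}-\frac{\dot\rho_q}{\rho_q}\Bigr)\Err_{pq}+\Os(\delta^2)\le\Os(\delta^2).
\]

\medskip\noindent\emph{The errors $\Err_{pp}$.}
By \eqref{eq:flow},
\[
\frac1{\sigma_p^2}\ddt\ip{u_p}{v_p}=\frac{\norm{u_p}^2+\norm{v_p}^2}n\,G_{pp}-\lambda\Bigl(\frac1{\norm U^2}+\frac1{\norm V^2}\Bigr)\ip{u_p}{v_p}+\Os(\delta^2).
\]
Since $\lambda\ge-\Os(\delta)$, the second term contributes at most $\Os(\delta^2)$ to $\dot\Err_{pp}$. So does the first. Indeed, $G_{pp}\ge0$ for $p\le r$, and $G_{pp}=-h_{pp}^+\ip{u_p}{v_p}/n+\Os(\delta^2)$ for $p>r$.

\medskip\noindent\emph{The errors $\Err_W$ and $\Err_{A/B}$.}
By \eqref{eq:flow},
\[
\frac1{2\sigma_p^2}\ddt\norm{u_p}^2=\sum_kG_{pk}M_{pk}-\lambda\frac{\norm{u_p}^2}{\norm U^2}+\Os(\delta^2).
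\]
The main terms sum to $\lambda-\lambda=0$ over $p$, which settles $\Err_W$. Now subtract the corresponding equation for $v_p$. The terms with $k=p$ cancel, and those with $k\ne p$ are $\Os(\delta^2)$. With the probability vector $\pi_p=\norm{v_p}^2/\norm V^2$, what remains is
\[
\frac{\dot e_p}{\sigma_p^2}=-\frac{2\lambda}{\norm U^2}\Bigl(e_p-\pi_p\sum_ke_k\Bigr)+\Os(\delta^2).
\]
Therefore
\[
\dot\Err_{A/B}=-\frac{2\lambda}{\norm U^2}\Bigl(\sum_p|e_p|-\sum_p\pi_p\sgn(e_p)\sum_ke_k\Bigr)+\Os(\delta^2).
\]
The bracket is nonnegative and $\Os(\delta)$. As $\lambda\ge-\Os(\delta)$, the right side is at most $\Os(\delta^2)$.
\end{proof}

\subsection{Proof of the stability lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Initially, the errors are $\Os(T^{-3})$ and all $\rho_p\ge1$. Let $[0,t_*]\subseteq[0,T]$ be the longest initial interval on which the state is regular. By Lemma~\ref{lem:errors}, the errors on this interval are $\Os(T^{-3}+\delta^2T)=\Os(T^{-3})$, which is less than $\delta$.

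Whenever $p\le r$ and $\rho_p\le1$, we have $\mu_p\le\rho_p^2/(4n)\le1/r$. Lemma~\ref{lem:grad}(b,c) then gives $G_{pp}-\lambda\ge-\Os(\delta)$, so $\ddt\log\rho_p\ge-\Os(\delta)$ by \eqref{eq:rho}. Hence $\rho_p\ge e^{-\Os(\delta T)}>1/2$ on $[0,t_*]$.

All the inequalities defining regularity are thus strict at $t_*$. By continuity, $t_*=T$.
\end{proof}

\section{Convergence}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Let $\mu_*=(1/r,\dots,1/r)$, $M_*=\diag(\mu_*,0)$ and $\Phi=\frac1r\sum_{p\le r}\sigma_p^{-2}\log\rho_p$. Regularity gives $\Phi=\Os(1)$. By \eqref{eq:rho} and convexity,
\[
\dot\Phi=\frac{\ip G{M_*-M}}n+\Os(\delta)\ge\frac{\ell(M)-\ell(M_*)}n-\Os(\delta).
\]
On $[T/2,T]$ the function $\ell$ does not change, and $\ddt\ell(M)=-\norm{\nabla_W\ell(M)}^2+\Os(\delta^2)$. So on this interval $\ell(M(t))-\ell(M_*)\ge\Delta-\Os(\delta)$, where $\Delta=\ell(M(T))-\ell(M_*)$. If $\Delta>0$, integration gives $T\Delta/(4d\kappa)\le\Os(1)$. In any case, at time $T$,
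\[
\ell(M_0)-\ell(M_*)=\Delta+\Os(\delta)\le\Os(1/T).
\]
In case (a), the left side is $1-\sum_p\mu_p\ge0$, and we are done.

In case (b), use \eqref{eq:diag} with $\beta=1$. The function $\log\cosh x-x$ has derivative at most $-1/2$ at $1/r$, and second derivative at least $2/5$ on $[-1,1]$. Hence
\[
R(\mu)-R(\mu_*)\ge\frac12\Bigl(1-\sum_p\mu_p\Bigr)+\frac15\norm{\mu-\mu_*}^2,
\]
and both terms on the right are nonnegative. Finally, $R(\mu_*)\ge-1$, and $x\mapsto2\log(1+Ke^x)$ has slope at least $2K/(e+K)$ on $[-1,\infty)$. Thus $R(\mu)-R(\mu_*)\le\Os(1/T)$.
\end{proof}

\section{From Gradient Flow to Gradient Descent}

\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
\emph{Initialization.}
The initial columns $u_p,v_p$ are independent with law $\mathcal N(0,\sigma_p^2I_m/m)$. Their Gram matrix has mean $\diag(D,D)$, and each entry has variance at most $2\kappa^2/m$. As $m\ge T^7$, Chebyshev's inequality puts all entries within $T^{-3}$ of their means with probability $1-\Os(1/T)$.

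\medskip\noindent\emph{Sampling.}
Condition on an iterate with $\norm U,\norm V\ge1$. Let $\ell_N$ be the batch version of $\ell$, and let $C_A,C_B$ be the batch averages of $aa^\top,bb^\top$. Put
\[
\zeta=\norm{C_A-I}+\norm{C_B-I}+\norm{\nabla\ell_N(M)-\nabla\ell(M)}.
\]
The empirical normalizers are $n_A^2=\tr(UC_AU^\top)$ and $n_B^2=\tr(VC_BV^\top)$. With $M_N=U^\top V/(n_An_B)$ and $G_N=-\nabla\ell_N(M_N)$, the rescaled negative empirical gradient in $U$ is
\[
\frac{VG_N^\top}{n_An_B}-\ip{G_N}{M_N}\frac{UC_A}{n_A^2}.
\]
If $\zeta\le1/2$, then $n_A/\norm U$ and $n_B/\norm V$ are positive and equal to $1+O(\zeta)$. By Lemma~\ref{lem:convex}, $G_N=G+\Os(\zeta)$. So this gradient differs from \eqref{eq:chain} by $\Os(\zeta)$, and likewise for $V$.

We claim that $\E\zeta=\Os(N^{-1/8})$. An average of $N$ independent terms of size $\Os(1)$ has mean error $\Os(N^{-1/2})$. Hence only the inner expectations in \eqref{eq:ell} need attention, and by symmetry we treat the first. Fix $(a,b)$ and let $Z=a(b'-b)^\top$ and $Y=Ke^{\beta\ip MZ}$. This pair contributes $Q=\E_{b'}[YZ]/(1+\E_{b'}Y)$ to the gradient. Let $Q_N$ be the same ratio with the batch average $\E_N$ in place of $\E_{b'}$. Then $\norm Q,\norm{Q_N}\le2d$ and
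\[
(1+\E_{b'}Y)(Q_N-Q)=(\E_N-\E_{b'})[YZ]-Q_N(\E_N-\E_{b'})[Y].
\]
Since $1\le\E_{b'}e^{\ip x{b'}}\le e^{\norm x^2/2}$, we have $(\E_{b'}Y^2)^{1/2}/\E_{b'}Y\le e^{\norm{M^\top a}^2}$. Using $\min\{1,x\}\le x^{1/4}$, we get
\[
\E\bigl[\norm{Q_N-Q}\bigm|a,b\bigr]\le4d\min\bigl\{1,N^{-1/2}e^{\norm{M^\top a}^2}\bigr\}\le4dN^{-1/8}e^{\norm{M^\top a}^2/4}.
\]
For a standard Gaussian vector $g$, the bound $\norm M\le1$ gives
\[
\E e^{\norm{M^\top a}^2/4}=\E e^{a^\top Mg/\sqrt2}\le\E e^{\norm{Mg}^2/4}=\det(I-M^\top M/2)^{-1/2}\le\sqrt2 .
\]
This proves the claim. By Markov's inequality and a union bound, $\zeta\le\eta$ at all steps under consideration, except with probability $\Os(TN^{-1/8}\eta^{-2})=\Os(1/T)$.

\medskip\noindent\emph{Step size.}
On the region $\norm U,\norm V\ge1$, the first two derivatives of $W\mapsto M$ are $\Os(1)$ as multilinear maps, uniformly in $m$. By Lemma~\ref{lem:convex}, so are those of $W\mapsto\ell(M)$. Within one step, $W$ therefore moves by $\Os(\eta)$ and the population gradient changes by $\Os(\eta)$. Together with the sampling bound, this gives $\dot W=-\nabla_W\ell(M)+\Os(\eta)$, and $\eta\le T^{-4}=\delta^2$.
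\end{proof}

\end{document}
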